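# Optimality of Adaptive Queries: a Posterior Odds Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian active learning, each query is chosen from the current estimate, so a poor estimate may lead to queries that are too uninformative to correct it. Heo, Sung, Kim and Min (2026) proposed the DURM query rule, and their main result is that it attains the optimal posterior concentration rate in the logistic and MIRT response models. We give a short, self-contained proof of this result for both models. The key step follows the posterior odds of one wrong parameter value against the true one. These odds form a nonnegative martingale, and a single inequality turns their convergence into consistency of the estimator. No other probabilistic limit theorem is needed to obtain the rate of DURM. For the matching MIRT upper bound, we replace an extremal problem by the fact that exactly one failure is at most as likely as at least one failure.

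## 1. Introduction

A platform that meets a new user can learn the user's preferences or abilities by asking binary questions, each chosen in light of the earlier answers. The Directional Uncertainty Reduction Maximization (DURM) algorithm of Heo et al. (2026) finds the direction in which the posterior is flattest, and asks the question most sensitive to that direction. Their Theorems 4.5, 4.6, 4.9 and 4.10 together state that this greedy rule is asymptotically optimal in two response models. We prove all four.

The difficulty is a circular dependence. The estimate converges if the queries are informative, but the queries are informative only if the estimate stays near the truth. Neither the parameter set nor the query set is bounded.

We break the circle with the posterior odds $R_t$ of $\theta^*+\varepsilon$ against $\theta^*$ in one coordinate. Whenever the estimate exceeds $\theta^*+\varepsilon$, the quantity $\log R_t$ is at least a constant times the excess. Suppose this happens at infinitely many queries. Since $R_t$ converges, the excess is bounded and the limit is positive. But a query at bounded distance from the truth multiplies $R_t$ by a factor bounded away from one, which is impossible near a positive limit.

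This argument needs no law of large numbers, no growth estimate for the Fisher information, and no knowledge of how often each direction is queried. The rate then follows by counting.

**Related work.** The only earlier proof of these theorems that we know is that of Heo et al. (2026). We keep its outline: separate the coordinates, prove consistency, balance the query counts, and bound the determinant by the trace. The passage from $\hat\theta_t$ to $\theta^*$ in the MIRT upper bound is also theirs. We prove every step here. Our contributions are the consistency argument and shorter arguments for the balance and for the MIRT trace.

Their consistency proof applies a strong law to the score and reaches an averaged relation, their equation (22). That relation alone does not give consistency for a direction that receives only $o(t)$ informative queries, and their query frequencies are derived afterwards from consistency. Our argument avoids this issue.

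In one dimension, DURM is a Bayesian version of the maximum likelihood recursion of Wu (1985), analyzed by Ying & Wu (1997) and Chang & Ying (2009). The proof of Chang and Ying is the closest other work. Using a local martingale convergence theorem and Kronecker's lemma, it shows in turn that the information diverges, that the estimates are bounded, and that they converge. It uses no prior, whereas the curvature of the prior lets us merge the three steps. Other analyses assume a compact query set (Wang et al., 2015) or a compact parameter set (Li & Zhao, 2024; Lee & Li, 2026).

Three ideas come from elsewhere. That a likelihood ratio can have a positive limit only if the observations become uninformative is a standard principle of Bayesian learning (e.g., Smith & Sørensen, 2000). Locating the maximizer of a concave function from its values at fixed points is standard in estimation theory (e.g., Hjort & Pollard, 1993). Examining the last time a coordinate was chosen is the classical argument for greedy load balancing (Graham, 1966).

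## 2. Problem and Preliminaries

### 2.1. Problem Setup

Fix any true parameter $\theta^*\in\mathbb R^d$. Our results hold for each $\theta^*$, and hence also when $\theta^*$ is drawn from the prior. At time $t=1,2,\dots$, an algorithm $\pi$ chooses a query $x_t\in\mathcal X$ as a function of $\mathcal D_{t-1}=\{(x_s,y_s)\}_{s<t}$. Given the past, the response is $y_t\sim\mathrm{Bern}(f(x_t,\theta^*))$.

**Bayesian framework.** The prior has a positive $C^2$ density $p$. The MAP estimate and the negative Hessian are
$$\hat\theta_t\in\arg\max_{\theta\in\mathbb R^d}p(\theta\mid\mathcal D_{t-1}),\qquad \Lambda_t=-\nabla_\theta^2\log p(\hat\theta_t\mid\mathcal D_{t-1}).$$
The maximum is understood to be attained, as it always is for a Gaussian prior. We write $c(\theta)=-\operatorname{tr}\nabla^2\log p(\theta)$, which is constant for a Gaussian prior.

**Probabilistic tools.** We use two textbook facts (Williams, 1991), the second only for the MIRT upper bound.

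- **(F1)** A nonnegative martingale converges almost surely to a finite limit.
- **(F2)** If $(\xi_s)$ are uniformly bounded martingale differences, then $\sum_{s<t}\xi_s=o(t)$ almost surely.

### 2.2. Response models

Let $\phi(z)=1/(1+e^{-z})$. Then $\phi(-z)=1-\phi(z)$ and $0<\phi'=\phi(1-\phi)\le 1/4$, with equality only at $z=0$.

**Logistic response model.** For a fixed $\alpha>0$, a query is a pair $(x^{\rm dir},x^{\rm offset})\in\mathbb R^d\times\mathbb R$ with $\|x^{\rm dir}\|_2\le\alpha$, and
$$f(x,\theta)=\phi(\theta^\top x^{\rm dir}+x^{\rm offset}).$$

**MIRT response model.** A query is a point $x\in[-\infty,\infty]^d$, and
$$f(x,\theta)=\prod_{j=1}^d\phi(x_j+\theta_j),\qquad \phi(-\infty)=0,\quad \phi(\infty)=1.$$

## 3. Algorithm

**Query selection.** DURM takes a unit eigenvector $u_t$ for the smallest eigenvalue of $\Lambda_t$ and chooses
$$x_t\in\arg\max_{x\in\mathcal X}\big|\nabla_\theta f(x,\hat\theta_t)^\top u_t\big|.\tag{1}$$
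We follow the convention of Heo et al. (2026, footnote 3 and the proof of Proposition 4.8) for repeated eigenvalues. The vector $u_t$ is taken from a fixed orthonormal eigenbasis of the prior covariance, which is the standard basis in the MIRT model. We will see that this basis diagonalizes every $\Lambda_t$. Ties within the basis may be broken in any way.

**The coordinate scheme.** In both models, DURM will reduce to the following procedure. The prior has independent Gaussian coordinates with means $m_j$ and precisions $\kappa_j>0$. At time $t$, the learner picks the index $j_t$ of a smallest diagonal entry of $\Lambda_t$, and asks a query with
$$f(x_t,\theta)=\phi(\theta_{j_t}-\hat\theta_{t,j_t}).\tag{2}$$
Put $\sigma_s=2y_s-1$. Under this scheme the log-posterior is, up to a constant, $\sum_jL_{t,j}(\theta_j)$, where
$$L_{t,j}(z)=-\frac{\kappa_j}{2}(z-m_j)^2+\sum_{s<t:\,j_s=j}\log\phi\big(\sigma_s(z-\hat\theta_{s,j})\big).\tag{3}$$
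Since $(\log\phi)''=-\phi'$ and $\phi'$ is even, we have $L_{t,j}''\le-\kappa_j$, and $\Lambda_t$ is diagonal with entries
$$\lambda_{t,j}=\kappa_j+\sum_{s<t:\,j_s=j}\phi'(\hat\theta_{t,j}-\hat\theta_{s,j}).\tag{4}$$

## 4. Analysis

The four theorems below carry the same numbers as in Heo et al. (2026). Appendix A contains the proofs.

**Definition 4.1.** The *posterior concentration rate* of an algorithm $\pi$ is $H_t^\pi=(\det\Lambda_t)^{1/d}/t$.

### 4.1. Logistic response model

We first identify the queries that DURM asks.

**Proposition 4.2.** *Let the prior be Gaussian, and let the columns of $V$ be the fixed eigenbasis. In the coordinates $\alpha V^\top\theta$, DURM is the coordinate scheme, up to exchanging the response labels of some queries.*

The next proposition is the central step.

**Proposition 4.3.** *Under the coordinate scheme, almost surely, $\hat\theta_{t,j}\to\theta^*_j$ for every coordinate $j$ that is queried infinitely often.*

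Each late query therefore adds about $1/4$ to one eigenvalue, and the greedy rule shares these gains equally.

**Proposition 4.4.** *Under the coordinate scheme, almost surely, $\lambda_{t,j}/t\to1/(4d)$ for every $j$.*

**Theorem 4.5.** *For every Gaussian prior,*
$$\lim_{t\to\infty}H_t^{\rm DURM}=\frac{\alpha^2}{4d}\quad\text{almost surely.}$$

No algorithm does better.

**Theorem 4.6.** *For every Gaussian prior, every algorithm $\pi$ and every response sequence,*
$$\limsup_{t\to\infty}H_t^\pi\le\frac{\alpha^2}{4d}.$$
*For any other prior, the same bound holds whenever $\limsup_t c(\hat\theta_t)/t\le0$.*

Heo et al. do not name a prior in their Theorem 4.6, but their proof uses this last condition when it drops the prior's term from the trace. Appendix B shows that the bound can fail without a condition on the prior.

### 4.2. MIRT response model

The same scheme appears in the second model.

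**Proposition 4.7.** *For a Gaussian prior with diagonal covariance, DURM is the coordinate scheme.*

For the upper bound, let $T(x,y,\theta)=-\operatorname{tr}\nabla_\theta^2\log p(y\mid x,\theta)$ be the contribution of one observation to the trace. If $f(x,\cdot)$ is identically $0$ or $1$, the response is deterministic and we set $T=0$.

**Proposition 4.8.** *Both $T$ and $\nabla_\theta T$ are bounded by a constant depending only on $d$. If $y\sim\mathrm{Bern}(f(x,\theta))$, then $\mathbb E\,T(x,y,\theta)\le1/4$.*

**Theorem 4.9.** *For every Gaussian prior with diagonal covariance,*
$$\lim_{t\to\infty}H_t^{\rm DURM}=\frac1{4d}\quad\text{almost surely.}$$

**Theorem 4.10.** *For every prior and every algorithm $\pi$ under which $\hat\theta_t\to\theta^*$ almost surely,*
$$\limsup_{t\to\infty}H_t^\pi\le\frac1{4d}\quad\text{almost surely.}$$

DURM is itself such an algorithm. By (4) and Proposition 4.4 it queries every coordinate infinitely often, so Proposition 4.3 applies to all of them.

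## 5. Conclusion

The rate of DURM in both models follows from the convergence of posterior odds and a counting argument. Like the original analysis, ours relies on a posterior that separates across coordinates. It does not address correlated priors in the MIRT model, or eigenvectors chosen outside the fixed basis.

## A. Omitted Proofs

### A.1. Proofs for Section 4.1

**Proof of Proposition 4.2.** The change of coordinates makes the prior diagonal and replaces $\alpha$ by $1$. It replaces $\Lambda_t$ by $\alpha^{-2}V^\top\Lambda_tV$ and multiplies the objective (1) by a constant, so it preserves the algorithm.

Suppose the queries before time $t$ followed the scheme. Then $\Lambda_t$ is diagonal, so $u_t=e_j$ for an index $j$ of a smallest diagonal entry. The objective (1) equals $|x^{\rm dir}_j|\,\phi'(\hat\theta_t^\top x^{\rm dir}+x^{\rm offset})$. It is maximal exactly when $x^{\rm dir}=\pm e_j$ and the argument of $\phi'$ is zero. The plus sign gives (2), and the minus sign gives (2) with the labels exchanged. ∎

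**Proof of Proposition 4.3.** Fix $j$ and translate so that $\theta_j^*=0$. Write $b_t=\hat\theta_{t,j}$, $L_t=L_{t,j}$ and $\kappa=\kappa_j$. For $\varepsilon>0$, consider the posterior odds
$$R_t=\exp\big(L_t(\varepsilon)-L_t(0)\big).$$
If $j_t\ne j$, then $R_{t+1}=R_t$. If $j_t=j$, then by (3),
$$\frac{R_{t+1}}{R_t}=\frac{\phi(\sigma_t(\varepsilon-b_t))}{\phi(-\sigma_tb_t)}.\tag{5}$$
The denominator is the conditional probability of the observed sign $\sigma_t$, and the two possible numerators sum to one. So $R_t$ is a nonnegative martingale. By (F1), we may work on the almost sure event that it has a finite limit.

Suppose that $j_t=j$ and $b_t\ge\varepsilon$ for infinitely many $t$. Since $L_t'(b_t)=0$ and $L_t''\le-\kappa$, at these times $L_t'\ge\kappa(b_t-\varepsilon)$ on $[0,\varepsilon]$. Hence
$$\log R_t\ \ge\ \kappa\varepsilon(b_t-\varepsilon)\ \ge\ 0.\tag{6}$$
Thus the limit of $R_t$ is at least one, which gives $R_{t+1}/R_t\to1$. By (6), these $b_t$ also lie in a compact interval. For either sign, the right side of (5) is a continuous function of $b_t$ that never equals one, so it is bounded away from one on that interval. This is a contradiction.

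Therefore $b_t<\varepsilon$ at all but finitely many queries of coordinate $j$. By symmetry, the same holds for $b_t>-\varepsilon$. Take $\varepsilon=1,\frac12,\frac13,\dots$, and note that $b_t$ changes only after a query of coordinate $j$. ∎

**Proof of Proposition 4.4.** Let $N_{t,j}=\#\{s<t:j_s=j\}$. If $j$ is queried infinitely often, Proposition 4.3 shows that the bounded summands in (4) tend to $\phi'(0)=1/4$ as $s,t\to\infty$. Otherwise $\lambda_{t,j}$ and $N_{t,j}$ are both bounded. In either case $4\lambda_{t,j}=N_{t,j}+o(t)$, and so
$$E_t:=\max_{s\le t}\max_j|4\lambda_{s,j}-N_{s,j}|=o(t).$$
If $s$ is the last time before $t$ at which coordinate $i$ was queried, then for every $j$,
$$N_{t,i}-1=N_{s,i}\le4\lambda_{s,i}+E_t\le4\lambda_{s,j}+E_t\le N_{t,j}+2E_t.$$
If there is no such time, $N_{t,i}=0$. Thus the $d$ counts differ by $o(t)$. They sum to $t-1$, so each is $t/d+o(t)$, and $\lambda_{t,j}=t/(4d)+o(t)$. ∎

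**Proof of Theorem 4.5.** By Proposition 4.2, the eigenvalues of $\Lambda_t$ in the original coordinates are $\alpha^2\lambda_{t,j}$. Apply Proposition 4.4. ∎

**Proof of Theorem 4.6.** Since $\hat\theta_t$ is a maximizer, $\Lambda_t$ is positive semidefinite. In either model, the AM–GM inequality therefore gives
$$H_t^\pi\le\frac{\operatorname{tr}\Lambda_t}{dt}.\tag{7}$$
In the logistic model,
$$\operatorname{tr}\Lambda_t=c(\hat\theta_t)+\sum_{s<t}\|x_s^{\rm dir}\|_2^2\,\phi'(\hat\theta_t^\top x_s^{\rm dir}+x_s^{\rm offset})\le c(\hat\theta_t)+\frac{\alpha^2t}{4}.\qquad∎$$

### A.2. Proofs for Section 4.2

Write $\phi_j=\phi(x_j+\theta_j)$ and $q_j=1-\phi_j$.

**Proof of Proposition 4.7.** Suppose the earlier queries followed the scheme, so that $u_t=e_j$ for an index $j$ of a smallest diagonal entry. The objective (1) is $\phi_jq_j\prod_{k\ne j}\phi_k$, evaluated at $\hat\theta_t$. It is maximal exactly when $x_j=-\hat\theta_{t,j}$ and $x_k=\infty$ for all $k\ne j$. This gives (2). ∎

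**Proof of Proposition 4.8.** We may assume $0<f<1$. Put $r_j=q_j/(1-f)$, which lies in $[0,1]$ because $f\le\phi_j$. The derivatives with respect to $\theta_k$ are
$$\partial_k\phi_j=\delta_{jk}\phi_jq_j,\qquad \partial_kf=fq_k,\qquad \partial_kr_j=r_j(fr_k-\delta_{jk}\phi_j).\tag{8}$$
So $\partial_j\log f=q_j$ and $\partial_j\log(1-f)=-fr_j$. Differentiating again and using $q_j+fr_j=r_j$ gives
$$T=y\sum_j\phi_jq_j+(1-y)f\sum_jr_j(r_j-\phi_j).$$
By (8), $T$ and its partial derivatives are fixed polynomials in the variables $y,\phi_j,r_j\in[0,1]$, so they are bounded.

Averaging over $y$ and using $\phi_jq_j\le1/4$, we obtain
$$\mathbb E\,T=\frac{f}{1-f}\sum_jq_j^2\le\frac14\cdot\frac{\sum_jq_j\prod_{k\ne j}\phi_k}{1-f}.$$
Consider $d$ independent trials with success probabilities $\phi_j$. The last numerator is the probability that exactly one fails, and $1-f$ is the probability that at least one fails. Hence $\mathbb E\,T\le1/4$. ∎

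**Proof of Theorem 4.9.** Combine Propositions 4.7 and 4.4. ∎

**Proof of Theorem 4.10.** By Proposition 4.8, there is a constant $C$ such that
$$\operatorname{tr}\Lambda_t\le c(\hat\theta_t)+Ct\|\hat\theta_t-\theta^*\|_2+\sum_{s<t}T(x_s,y_s,\theta^*).$$
The first two terms are $o(t)$ by consistency and the continuity of $c$. The summands are bounded and have conditional means at most $1/4$, so by (F2) their sum is at most $t/4+o(t)$ almost surely. Now apply (7). ∎

## B. The Prior in Theorem 4.6

This example is not used in the proofs. It shows that the logistic upper bound can fail for a smooth positive prior with unbounded curvature.

Take $d=\alpha=1$ and the fixed queries $f(x_s,\theta)=\phi(s+\theta/s)$. Let
$$P_t(\theta)=\prod_{s<t}\phi(s+\theta/s),\qquad P=\lim_tP_t\in(0,1),\qquad g_t=\frac{1-P}{2}+\log P_t.$$
These functions are smooth. For $t\ge2$, the function $g_t$ tends to $-\infty$ as $\theta\to-\infty$. It tends to $0$ from above as $\theta\to\infty$, because $1-P\ge\phi(-t-\theta/t)$ while $-\log P_t=O(e^{-\theta/(t-1)})$. So it has a positive maximum at some point $a_t$. As $t$ grows, $g_t$ decreases pointwise to a negative function, which forces $a_t\to\infty$.

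Choose a strictly increasing subsequence $a_{t_k}$ and a smooth function $w\ge0$ that vanishes exactly at these points, with $w''(a_{t_k})\ge t_k^2$, with $w\to\infty$ at $-\infty$, and with $e^{-w}$ integrable. Take the prior $p\propto e^{(1-P)/2-w}$. With probability $P(\theta^*)>0$, every response is positive. On that event the log-posterior is $g_t-w$ up to a constant, so $\hat\theta_{t_k}=a_{t_k}$ and $H_{t_k}^\pi\ge t_k\to\infty$.
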